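\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Isolation Radius of Equilateral Small Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 52A40; Secondary 52A10, 52C25}
\keywords{Small polygons, equilateral polygons, maximal perimeter, local maximality, diameter graph, signed sums}

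\begin{document}

\begin{abstract}
The isolation radius of an equilateral small polygon is its distance, modulo orientation preserving motions, from the other labelled equilateral small polygons of at least the same perimeter. Ayala Hoffmann and Ayala Coppola gave a first order criterion for this radius to be positive, and obtained the lower bound $6.63\times10^{-4}$ for Bingane and Audet's polygon $A_{16}$. We prove that, for $n\geq16$, every convex equilateral small $n$-gon with connected diameter graph is a strict local maximiser of perimeter, with radius between $3/n^2$ and $2\pi^2/n^2$. The radius of $A_{16}$ lies between $0.0189$ and $0.0372$. The radius of $A_n$ is asymptotic to $\pi^2/n^2$, and to $\sqrt2\,\pi^2/n^2$ if only convex competitors are admitted.

In contrast, for every $\varepsilon\in(0,1/2)$ and all large $n$, we construct a strictly convex equilateral small $n$-gon with $n-2$ diameters that satisfies the first order criterion and lies within $\exp(-n^{1/2-\varepsilon})$ of a longer convex one. Thus the criterion guarantees no radius of polynomial size.
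\end{abstract}
\maketitle

\section{Introduction}

How far must a locally optimal equilateral polygon of unit diameter be deformed before its perimeter can be matched? Reinhardt~\cite{reinhardt} showed that a convex $n$-gon $P$ of diameter at most one has perimeter
\[
L(P)\leq L_n=2n\sin\frac{\pi}{2n},
\]
and that equilateral polygons attain this bound unless $n$ is a power of two. The equilateral problem for the remaining $n$ goes back to Vincze~\cite{vincze}. Audet, Hansen, Messine and Perron~\cite{ahmp} solved it for $n=8$. For $n=2^k\geq16$, Bingane and Audet~\cite{ba} improved a construction of Mossinghoff~\cite{mossinghoff} with polygons $A_n$ such that $L_n-L(A_n)\sim\pi^4/n^4$, and they found longer polygons $Z_{32}$ and $Z_{64}$.

The local question was taken up by Ayala Hoffmann and Ayala Coppola~\cite{aa}. They proved that positive multipliers and infinitesimal rigidity together imply strict local maximality, and checked both conditions by interval arithmetic for $A_{16}$, $A_{32}$, $A_{64}$, $Z_{32}$ and $Z_{64}$. Their criterion says nothing about the size of the neighbourhood. For the single polygon $A_{16}$ they showed that the largest admissible radius, which we call the isolation radius and denote by $r$, is at least $6.63\times10^{-4}$.

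Our purpose is to find how large this radius is, and how small the criterion allows it to be. The answer depends on the diameter graph. We prove that if $n\geq16$ and $P$ is a convex equilateral small $n$-gon whose diameter graph is connected, then
\[
\frac{3}{n^2}<r(P)<\frac{2\pi^2}{n^2}
\]
(Theorem~\ref{thm:connected}). No multiplier or rank has to be computed. In particular, $Z_{32}$ and every $A_n$ are strict local maximisers; $Z_{64}$, whose diameter graph is disconnected, is not covered. For the hexadecagon we obtain
\[
0.0189<r(A_{16})<0.0372,
\]
so the radius of~\cite{aa} can be multiplied by $28$ but not by $57$. As $n=2^k\to\infty$ we determine the constants:
\[
r(A_n)\sim\frac{\pi^2}{n^2},\qquad r_c(A_n)\sim\frac{\sqrt2\,\pi^2}{n^2},
\]
where $r_c$ is the radius among labelled convex competitors (Theorems~\ref{thm:sharp} and~\ref{thm:convex}).

A connected graph has at least $n-1$ edges, whereas the criterion needs only $n-2$ diameters. The loss of one diameter changes the answer completely. For every $\varepsilon\in(0,1/2)$ and all large $n$, we construct a strictly convex $P$ that satisfies the criterion and has
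\[
0<r(P)\leq r_c(P)<\exp\bigl(-n^{1/2-\varepsilon}\bigr)
\]
(Theorem~\ref{thm:tiny}). The nearby competitor is convex and strictly longer.

We describe a polygon by its difference body and a sequence of signs. This encoding originates with Reinhardt, and we use it in the form given by Mulansky and Potschka~\cite{mp} and by Guo and Luo~\cite{gl} for the problem without the equilateral restriction. When the sides are equal, pushing a vertex of the difference body inside the unit circle uses up central angle, and the amount used is a concave function of the depth. This gives the lower bounds. For the construction we choose the signs so that one multiplier almost vanishes, which requires very accurate approximation by signed sums of cosines. None of the proofs relies on a computer.

Section~2 introduces the radius and the geometry of chords. Section~3 treats connected diameter graphs. Section~4 finds the sharp constants for $A_n$. Section~5 constructs the polygons with very small radius.

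\section{Competitors and Chord Geometry}

We identify $\R^2$ with $\mathbb C$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the real inner product and the norm on $\mathbb C^n$. Vertices are indexed modulo $n$, and $\tau=\pi/n$. The conventions are those of~\cite{aa}.

\begin{definition}
An \emph{equilateral small $n$-gon} is a pair $P=(p,\ell)$ with $p\in\mathbb C^n$, $|p_{i+1}-p_i|=\ell>0$ and $|p_i-p_j|\leq1$ for all $i,j$. It is \emph{strictly convex} if the $p_i$ are the $n$ distinct extreme points of their convex hull in anticlockwise order, and \emph{convex} if $p$ is a limit of such tuples. A \emph{diameter} is a pair $\{i,j\}$ with $|p_i-p_j|=1$. The diameters are the edges of the \emph{diameter graph} on all $n$ vertices.
\end{definition}

\begin{definition}
A \emph{competitor} of $P$ is an equilateral small $n$-gon $Q=(q,m)$ such that $m\geq\ell$ and $q$ is not the image of $p$ under an orientation preserving motion. Put
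\[
\dist(Q,P)=\min_g\bigl(\|gq-p\|^2+(m-\ell)^2\bigr)^{1/2},
\]
where $g$ runs over these motions. The \emph{isolation radius} $r(P)$ is the infimum of $\dist(Q,P)$ over all competitors, and $r_c(P)$ is the infimum over the convex ones.
\end{definition}

Thus $P$ is a strict local maximiser modulo motions exactly when $r(P)>0$, and \cite[Theorem~6.4]{aa} states that $r(A_{16})\geq6.63\times10^{-4}$.

\begin{definition}\label{def:criterion}
Call a first order variation $(\dot p,\dot\ell)$ \emph{equilateral} if every side length has derivative $\dot\ell$. We say that $P$ satisfies the \emph{first order criterion} if:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item on equilateral variations, $\dot\ell$ is a fixed linear combination of the derivatives of the lengths of the diameters, with every coefficient strictly positive;
\item every equilateral variation for which all these derivatives vanish is an infinitesimal Euclidean motion.
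\end{enumerate}
\end{definition}

These are the hypotheses of \cite[Theorem~3.5]{aa} with the side multipliers eliminated. That theorem says that they imply $r(P)>0$.

\subsection{Chords and pivots}\label{sub:chords}
Let $P$ be strictly convex, with convex hull $K$. The boundary of $K-K$ is traced by listing the sides of $K$ and $-K$ in order of direction, with ties broken in a centrally symmetric way. This gives pairs $(a_j,b_j)$, $j\in\Z$, such that the points
\[
z_j=p_{a_j}-p_{b_j}
\]
run anticlockwise round the boundary and include all its vertices. From $j$ to $j+1$ exactly one index advances by one. We put $c_j=1$ if it is the first and $c_j=-1$ if it is the second. Since $(a_{j+n},b_{j+n})=(b_j,a_j)$,
\[
z_{j+n}=-z_j,\qquad c_{j+n}=-c_j,\qquad |z_{j+1}-z_j|=\ell .
\]
We call $(z_j)$ the \emph{chain}, the $n$ pairs $\{a_j,b_j\}$ the \emph{chords}, and $1-|z_j|$ the \emph{depth} of chord $j$. Every diameter gives a vertex of $K-K$, so the diameters are the chords of depth zero.

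Let $s_j=(c_{j-1}-c_j)/2$. The nonzero $s_j$ alternate in sign, and an odd number of them have $0\leq j<n$. If $s_j=0$, one end of chord $j$ belongs to no other chord.

The \emph{pivot} $v_k$ is the vertex shared by chords $k$ and $k+1$. We have $v_k-v_{k-1}=s_kz_k$ and $v_{k+n}=v_k$, so
\begin{equation}\label{eq:closure}
\sum_{j=0}^{n-1}s_jz_j=\frac12\sum_{k=0}^{n-1}c_k(z_{k+1}-z_k)=0 .
\end{equation}
This identity uses only the indices. It therefore holds for $z_j'=q_{a_j}-q_{b_j}$, whatever the tuple $q$. The $z_j'$ determine $q$ up to translation, since the vectors $c_k(z'_{k+1}-z'_k)$ are its sides.

Conversely, let $(z_j)$ be a strictly convex centrally symmetric $2n$-gon in the unit disc with sides of length $\ell$, and let the signs $c_k$ satisfy \eqref{eq:closure}. Sorting the vectors $c_k(z_{k+1}-z_k)$, $0\leq k<n$, by direction gives a strictly convex equilateral small $n$-gon with this chain and these signs; see \cite[Lemma~3.1]{gl}.

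\subsection{Central angles}
From now on $n\geq16$, so that $\ell<1/5$ by Reinhardt's bound. Put
\[
\ell=2\sin(t/2),\qquad \kappa=\tan(t/2)<0.101 .
\]
For $\delta,\delta'\in[0,3\ell^2]$, let $\phi(\delta,\delta')$ be the angle opposite $\ell$ in the triangle with sides $1-\delta$, $1-\delta'$ and $\ell$, and let $\gamma(\delta)=\phi(\delta,0)-t$. The cosine rule gives
\begin{equation}\label{eq:cosine}
\cos t-\cos\phi(\delta,\delta')
=\frac{\ell^2(\delta+\delta'-\delta\delta')-(\delta-\delta')^2}{2(1-\delta)(1-\delta')}.
\end{equation}
If $|z_{j-1}|=|z_{j+1}|=1$, the segment joining these points meets the ray through $z_j$ at distance $(|z_j|^2+1-\ell^2)/(2|z_j|)$ from the origin. In that case
\begin{equation}\label{eq:turn}
\text{the chain is convex at $z_j$}\iff |z_j|^2\geq1-\ell^2,
\end{equation}
with strict convexity corresponding to strict inequality.

\begin{lemma}\label{lem:angles}
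The following hold.
\begin{enumerate}[label=\textup{(\arabic*)},nosep]
\item $\partial\phi/\partial\delta$ increases with $\delta'$. Hence $\phi(\delta,\delta')\geq t+\gamma(\delta)+\gamma(\delta')$.
\item $\gamma$ is concave, $\gamma(0)=\gamma(\ell^2)=0$ and $\gamma'(0)=\kappa$.
\item For $\delta,\delta'\in[0,\ell^2]$ there is $\omega\in[1,1.1]$ such that
\[
2\gamma(\delta')-2\gamma(\delta)=\frac{\omega}{\ell}\,(\delta'-\delta)(\ell^2-\delta-\delta'+\delta\delta').
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the cosine rule gives $\partial\phi/\partial\delta=\cot A/(1-\delta)$, where $A$ is the angle opposite the side $1-\delta'$. This angle decreases as $\delta'$ increases, and equals $(\pi-t)/2$ when $\delta=\delta'=0$. We obtain (1) and $\gamma'(0)=\kappa$.

The function
\[
\cos(t+\gamma(\delta))=\frac12\Bigl(1-\delta+\frac{1-\ell^2}{1-\delta}\Bigr)
\]
is convex and at least $\sqrt{1-\ell^2}$, and it equals $\cos t$ at $0$ and $\ell^2$. Since $\arccos$ is concave and decreasing on $[0,1]$, (2) follows. Subtracting two values of this function and using the mean value theorem gives (3), with $\omega=\ell/((1-\delta)(1-\delta')\sin\vartheta)$ and $\sin t\leq\sin\vartheta\leq\ell$. Thus $1\leq\omega\leq(1-\ell^2)^{-2}\sec(t/2)<1.1$.
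\end{proof}

The next lemma will show that, at the same cost in angle, no other chord corrects \eqref{eq:closure} in the direction of $z_0$ as effectively as chord $0$.

\begin{lemma}\label{lem:pivot}
Let $P$ be strictly convex, with $s_0=1$ and all depths at most $\ell^2$. Place $P$ so that $v_0=0$ and $z_0>0$, and put $\theta_j=\arg z_j$ and $Y_k=\im v_k$. Then $|v_k|\leq1$, and
\[
s_j\cos\theta_j+\kappa\bigl(|Y_{j-1}|+|Y_j|\bigr)\leq1-\ell^2\qquad(0<j<n).
\]
\end{lemma}

\begin{proof}
The origin is a vertex, so $|v_k|\leq1$. If $s_j\cos\theta_j\leq0$, the left side is at most $2\kappa$. Suppose that $s_j\cos\theta_j>0$. Alternation gives $s_1\leq0\leq s_{n-1}$, so $2\leq j\leq n-2$. Every central angle is at least $t$ by Lemma~\ref{lem:angles}, and hence $\vartheta=\min(\theta_j,\pi-\theta_j)\geq2t$.

The pivots $v_{j-1}$ and $v_j$ are the two ends of chord $j$. They lie on the two boundary arcs cut off by chord $0$, which is on the real axis. Therefore $|Y_{j-1}|+|Y_j|=\im z_j\leq\sin\vartheta$, and the left side is at most
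\[
\cos\vartheta+\kappa\sin\vartheta=\frac{\cos(\vartheta-t/2)}{\cos(t/2)}\leq\frac{\cos(3t/2)}{\cos(t/2)}=1-\ell^2 .\qedhere
\]
\end{proof}

\section{The Radius for Connected Diameter Graphs}\label{sec:connected}

We begin with an upper bound that holds for every diameter graph.

\begin{proposition}\label{prop:flip}
If $P$ is strictly convex, then for every $i$,
\[
r(P)\leq\sqrt{1-1/n}\;|p_{i-1}-2p_i+p_{i+1}| .
\]
In particular $r(P)<2\pi^2/n^2$.
\end{proposition}

\begin{proof}
Replace $p_i$ by $p_{i-1}+p_{i+1}-p_i$. This exchanges two sides. The component in any direction of a sum of distinct sides of $P$ is at most the width of $P$ in that direction, so the new polygon is small. It is a competitor, because exactly one vertex has moved. Matching the centroids gives the first bound. For the second, some exterior angle is at most $2\pi/n$, and $\ell<\pi/n$.
\end{proof}

\subsection{The angle identity}\label{sub:setup}
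Let $P$ be convex with connected diameter graph. Each vertex is an end of a diameter, hence extreme, so $P$ is strictly convex. At most one chord fails to be a diameter. If there is one, it has $s_j\neq0$, since otherwise a vertex would be isolated. We may therefore number the chords so that $s_0=1$ and chords $1,\dots,n-1$ are diameters. Let $\delta_*\geq0$ be the depth of chord $0$. From \eqref{eq:turn} and the sum of the central angles,
\begin{equation}\label{eq:star}
\delta_*\leq1-\sqrt{1-\ell^2}<0.506\,\ell^2,\qquad \pi-nt=2\gamma(\delta_*).
\end{equation}

Let $(q,m)$ be an equilateral small $n$-gon with $m\geq\ell$ and $\|q-p\|\leq\sqrt2\,\ell^2$. Using the chords of $P$, put
\[
z_j'=q_{a_j}-q_{b_j},\qquad \delta_j=1-|z_j'| .
\]
Then $|z_j'-z_j|\leq\sqrt2\,\|q-p\|\leq2\ell^2$, so $0\leq\delta_j\leq3\ell^2$. Since $2\ell^2<|z_j|\sin(t/2)$, the arguments of $z_j'$ and $z_j$ differ by less than $t/2$. Hence the oriented angles $\phi_k'$ from $z_k'$ to $z_{k+1}'$ are positive, and any $n$ consecutive ones sum to $\pi$. Moreover,
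\begin{equation}\label{eq:monotone}
\phi_k'\geq\phi(\delta_k,\delta_{k+1}),\qquad\text{with equality only if }m=\ell .
\end{equation}
By Lemma~\ref{lem:angles}(1) we can write $\phi_k'=t+\gamma(\delta_k)+\gamma(\delta_{k+1})+\psi_k$ with $\psi_k\geq0$. Summing over $0\leq k<n$, with $\Psi=\sum\psi_k$, gives
\begin{equation}\label{eq:budget}
2\sum_{j=0}^{n-1}\gamma(\delta_j)+\Psi=2\gamma(\delta_*).
\end{equation}

\begin{proposition}\label{prop:depths}
In this setting, let $\bar\delta=\frac89(\ell^2-\delta_*)$. Suppose that $\delta_0\leq\delta_*+\bar\delta$ and that $\delta_j\leq\bar\delta$ for $0<j<n$. Then $m=\ell$, and $q$ is the image of $p$ under an orientation preserving motion.
\end{proposition}

\begin{proof}
All depths are less than $\ell^2$, so every term of \eqref{eq:budget} is nonnegative. Put $\Sigma=\delta_1+\dots+\delta_{n-1}$. Place $P$ as in Lemma~\ref{lem:pivot}, and rotate $q$ so that $z_0'>0$. For $0<j<n$, write $z_j'=(1-\delta_j)e^{\ii\eta_j}z_j$. Then
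\begin{equation}\label{eq:steps}
\eta_{k+1}-\eta_k=\gamma(\delta_k)+\gamma(\delta_{k+1})+\psi_k\geq0\qquad(1\leq k\leq n-2).
\end{equation}
Since $\phi_0',\phi_{n-1}'\geq t$, we have $\eta_1\geq-\gamma(\delta_*)$ and $\eta_{n-1}\leq\gamma(\delta_*)$. Thus $|\eta_j|\leq\kappa\delta_*$ for all $j$. Substitute $s_jz_j=v_j-v_{j-1}$ in \eqref{eq:closure} for $q$ and sum by parts. As $v_0=0$ and $v_{n-1}=-(1-\delta_*)$, the result is
\begin{equation}\label{eq:abel}
(1-\delta_0)-(1-\delta_*)e^{\ii\eta_{n-1}}
=\sum_{j=1}^{n-1}s_j\delta_je^{\ii(\theta_j+\eta_j)}
+\sum_{k=1}^{n-2}\int_{\eta_k}^{\eta_{k+1}}\ii v_ke^{\ii\eta}\,d\eta .
\end{equation}

Suppose first that $d=\delta_0-\delta_*>0$. Put $x=\delta_*/\ell^2$ and
\[
H=2\gamma(\delta_*)-2\gamma(\delta_0)=2\sum_{j=1}^{n-1}\gamma(\delta_j)+\Psi\geq0 .
\]
Applying Lemma~\ref{lem:angles}(3) to each of these expressions gives
\[
H\leq\frac{1.1\,d}{\ell}(2\delta_*+\bar\delta-\ell^2)=1.1\,d\,\ell\,\frac{10x-1}{9},
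\qquad
H\geq\frac{\ell^2-\bar\delta}{\ell}\,\Sigma=\ell\,\frac{1+8x}{9}\,\Sigma .
\]
Taking absolute values in \eqref{eq:abel} and using \eqref{eq:steps}, we obtain
\[
d\leq\Sigma+H\leq1.1\,d\,(10x-1)\Bigl(\frac1{1+8x}+\frac\ell9\Bigr)<0.99\,d,
\]
because $x<0.506$ and $\ell<1/5$. This is impossible, so $\delta_0\leq\delta_*$.

If $\delta_*<\delta_j\leq\bar\delta$, then $\gamma(\delta_j)>\gamma(\delta_*)$ by Lemma~\ref{lem:angles}(3), contrary to \eqref{eq:budget}. Hence every $\delta_j$ is at most $\delta_*$. We claim that
\begin{equation}\label{eq:cost}
\delta_*-\delta_0\geq\Sigma+\frac{\Psi}{2\kappa}.
\end{equation}
If $\delta_*=0$, both sides vanish. Otherwise concavity gives $\gamma(\delta_j)\geq\delta_j\gamma(\delta_*)/\delta_*$ and $0<\gamma(\delta_*)/\delta_*\leq\kappa$, and \eqref{eq:cost} follows from \eqref{eq:budget}.

Now take real parts in \eqref{eq:abel}. The left side is at least $\delta_*-\delta_0$. The real part of the $k$th integrand is at most $\min(1,|Y_k|+\kappa\delta_*)$, and its interval has length at most $\kappa(\delta_k+\delta_{k+1})+\psi_k$. By Lemma~\ref{lem:pivot},
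\[
\begin{aligned}
\delta_*-\delta_0
&\leq\sum_{j=1}^{n-1}\delta_j\Bigl(s_j\cos\theta_j+\kappa\bigl(|Y_{j-1}|+|Y_j|\bigr)+(1+2\kappa)\kappa\delta_*\Bigr)+\Psi\\
&\leq(1-\ell^2/2)\,\Sigma+\Psi .
\end{aligned}
\]
Comparison with \eqref{eq:cost} gives $\Sigma=\Psi=0$ and $\delta_0=\delta_*$. Thus $m=\ell$ by \eqref{eq:monotone}, and $z_j'=z_j$ for every $j$.
\end{proof}

\subsection{The radius}

\begin{theorem}\label{thm:connected}
Let $n\geq16$, and let $P=(p,\ell)$ be a convex equilateral small $n$-gon with connected diameter graph. Let $\delta_*$ be the largest depth of a chord. Then $P$ is a strict local maximiser of perimeter modulo orientation preserving motions among all equilateral small $n$-gons, and
\[
\frac{3}{n^2}<\frac58(\ell^2-\delta_*)\leq r(P)<\frac{2\pi^2}{n^2}.
\]
\end{theorem}

\begin{proof}
If $\|q-p\|<\frac58(\ell^2-\delta_*)$, every depth changes by less than $\bar\delta$, since $5\sqrt2/8<8/9$. Proposition~\ref{prop:depths} therefore gives the middle inequality, and Proposition~\ref{prop:flip} gives the last. By \eqref{eq:star}, $\pi-nt\leq2\kappa\delta_*<0.005$, so $n\ell\geq nt(1-t^2/24)>3.13$. Finally, $\frac58\cdot0.494\cdot3.13^2>3$.
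\end{proof}

\section{The polygons \texorpdfstring{$A_n$}{An}}

We use the following facts from \cite[Theorem~1 and Section~3]{ba}. For $n=2^k\geq16$, the polygon $A_n$ is convex, equilateral and small, it is symmetric under $i\mapsto-i$, and $L_n-L(A_n)=O(n^{-4})$. Its diameter graph is a spanning tree, formed by a path from $n/4$ through $0$ to $3n/4$ together with pendant edges. These are $\{0,n/2\}$, the edges $\{4h-1,4h-1+n/2\}$ for $1\leq h\leq n/8$, and their mirror images, the second vertex of each being the leaf. The one remaining chord is $\{n/4,3n/4\}$.

Theorem~\ref{thm:connected} thus applies to every $A_n$. It also applies to $Z_{32}$, whose diameter graph is a spanning tree \cite[Proposition~1]{ba}.

For $A_{16}$, the data in \cite[Sections~5 and~6]{aa} give $0.03839<\ell^2<0.0384$ and $\delta_*=1-|p_4-p_{12}|<0.00811$. Also $|p_7-2p_8+p_9|=2-2\cos t=\ell^2$. Theorem~\ref{thm:connected} and Proposition~\ref{prop:flip} yield
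\[
0.0189<r(A_{16})<0.0372 .
\]

\subsection{The sharp constant without convexity}

\begin{theorem}\label{thm:sharp}
Let $n\to\infty$ through even integers, and let $P_n$ be convex equilateral small $n$-gons with connected diameter graphs and $L_n-L(P_n)=o(n^{-3})$. Then $r(P_n)\sim\pi^2/n^2$. In particular, $r(A_n)\sim\pi^2/n^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:star} and Lemma~\ref{lem:angles}(3), $\ell\sim\tau$ and
\begin{equation}\label{eq:deficit}
L_n-L(P_n)\asymp\pi-nt\asymp\ell\,\delta_* .
\end{equation}
Hence $\delta_*=o(\ell^2)$ and $z_j=e^{\ii j\tau}+o(\ell^2)$ uniformly in $j$. As $n$ is even, some $s_j$ vanishes. Then $z_{j-1}-2z_j+z_{j+1}$ is, up to sign, a second difference of $p$, and Proposition~\ref{prop:flip} gives $r(P_n)\leq(1+o(1))\ell^2$.

For the lower bound, fix $R<1$. Suppose that along a subsequence there are competitors $q=p+\ell^2u$ with $\|u\|\leq R$. In the notation of Subsection~\ref{sub:setup}, put
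\begin{equation}\label{eq:linear}
x_j=\delta_j/\ell^2=\langle z_j,u_{b_j}-u_{a_j}\rangle+o(1).
\end{equation}
Then $x_j\geq0$, and Proposition~\ref{prop:depths} gives $\max x_j\geq8/9-o(1)$. By \eqref{eq:cosine},
\[
\phi(\delta_k,\delta_{k+1})-t=\tfrac12\ell^3\bigl(x_k+x_{k+1}-(x_k-x_{k+1})^2+O(\ell^2)\bigr).
\]
Summing over a period and using \eqref{eq:monotone} and \eqref{eq:deficit}, we find
\begin{equation}\label{eq:Phi}
\Phi:=\sum_kx_k(1-x_k)+\sum_kx_kx_{k+1}\leq o(1).
\end{equation}
Now $\Phi=\sum x_k(1-y_k)$, where $y_k=x_k-\frac12(x_{k-1}+x_{k+1})$. Hence there is an index $j$ with $y_j\geq1-o(1)$.

Fix a large integer $N$. For $|k-j|\leq N$, put $\alpha_{a_k}=-\langle z_j,u_{a_k}\rangle$ and $\alpha_{b_k}=\langle z_j,u_{b_k}\rangle$. For large $n$ these vertices $a_k$ are distinct from these vertices $b_k$, since the two groups lie near opposite ends of chord $j$. In this range,
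\[
x_k=\alpha_{a_k}+\alpha_{b_k}+o(1),\qquad \sum\alpha_i^2\leq R^2 .
\]
If $s_j\neq0$, then $y_j$ is, up to $o(1)$, a combination of four distinct $\alpha_i$ with coefficients $\pm\frac12$. This would give $y_j\leq R+o(1)$. Hence $s_j=0$. Replacing $j$ by $j+n$ if necessary, we may take chords $j-1$, $j$, $j+1$ to be $(a-1,b)$, $(a,b)$, $(a+1,b)$.

We next bound the other depths. We have $y_j=\langle e,u\rangle+o(1)$, where $e_a=-z_j$, $e_{a\pm1}=z_j/2$ and all other entries of $e$ vanish. Since $\|e\|^2=3/2$, the component of $u$ orthogonal to $e$ has squared norm at most $1/3+o(1)$, and the component along $e$ is positive. Let $k\not\equiv j\pmod n$. Then $x_k=\langle f,u\rangle+o(1)$, where $f$ assigns to each end of chord $k$ the vector to its other end. Chord $k$ does not contain $a$. If it contains $a\pm1$, it makes an angle of at most $\pi/3+o(1)$ with the chord from $a\pm1$ to $b$, because $P_n$ is small. Thus $\langle f,e\rangle\leq0$ and $\|f\|\leq\sqrt2$, so $x_k\leq\sqrt{2/3}+o(1)<5/6$. It follows that
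\begin{equation}\label{eq:others}
x_k(1-x_k)\geq\tfrac56\min\bigl(x_k,\tfrac16\bigr)\qquad(k\not\equiv j).
\end{equation}

Put $\beta=\min(\max(\alpha_b,0),\frac16)$. Chords $j+1,\dots,j+N$ form a tree on $N+1$ vertices that contains $b$. One of these vertices has $|\alpha_i|\leq N^{-1/2}$. The alternating sum of the $x_k$ along the path from $b$ to that vertex is $\alpha_b\pm\alpha_i+o(1)$, so
\[
x_{j+1}+\dots+x_{j+N}\geq\alpha_b-N^{-1/2}-o(1).
\]
The same holds for chords $j-1,\dots,j-N$. By \eqref{eq:others},
\[
\sum_{k\not\equiv j}x_k(1-x_k)\geq\tfrac53\bigl(\beta-N^{-1/2}\bigr)-o(1).
\]

Finally, $x_j-x_{j-1}-x_{j+1}\leq R+\beta+o(1)$. If $\alpha_b\leq\frac16$, this follows from $x_j=\alpha_a+\alpha_b+o(1)$. Otherwise it follows from
\[
x_j-\tfrac13(x_{j-1}+x_{j+1})=\alpha_a+\tfrac13(\alpha_b-\alpha_{a-1}-\alpha_{a+1})+o(1)\leq\tfrac{2}{\sqrt3}R+o(1),
\]
since $2/\sqrt3<7/6$. Using $1-o(1)\leq x_j\leq\sqrt2+o(1)<\frac53$, we conclude that
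\[
\Phi\geq x_j(1-R-\beta)+\tfrac53\bigl(\beta-N^{-1/2}\bigr)-o(1)\geq1-R-\tfrac53N^{-1/2}-o(1).
\]
For large $N$ this contradicts \eqref{eq:Phi}.
\end{proof}

\subsection{The sharp constant with convexity}
The competitor used above has a reflex vertex. Among convex competitors two vertices have to move, and asymptotically none is nearer than a relabelled copy of $A_n$ itself.

\begin{theorem}\label{thm:convex}
As $n=2^k\to\infty$, we have $r_c(A_n)\sim\sqrt2\,\pi^2/n^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:deficit}, $z_j-e^{\ii j\tau}$ is $O(n^{-4})$ for $0<j<n$ and $O(n^{-3})$ for $j=0$. Let $D(i)$ be the number of chords at vertex $i$. With errors whose absolute values sum to $O(n^{-3})$, the sides $p_{i+1}-p_i$ are therefore
\begin{equation}\label{eq:ideal}
(e^{\ii\tau}-1)e^{\ii k_i\tau},\qquad\text{where }k_i\in\Z\text{ and }k_i-k_{i-1}=D(i).
\end{equation}
From the description of $A_n$, we have $D(0)=3$, $D(n/2)=1$, and $D(\pm i)=2-\sin(\pi i/2)$ for $0<i<n/2$.

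For the upper bound, let $q_i=p_{i+n/2+2}$. The difference $D(i+n/2+2)-D(i)$ equals $-1,2,-1$ at $i=-2,-1,0$, equals $1,-2,1$ at $i=n/2-2,n/2-1,n/2$, and vanishes elsewhere. So $q$ is a convex competitor. After a rotation, its exponents in \eqref{eq:ideal} agree with those of $p$, except on two pairs of consecutive sides. In each pair one exponent rises by one and the other falls by one, which changes the sum of the two sides by $O(n^{-3})$. After a translation, $|q_i-p_i|$ is thus $(1+o(1))\tau^2$ for $i=-1$ and $i=n/2-1$, and $O(n^{-3})$ for all other $i$. Hence $r_c(A_n)\leq(\sqrt2+o(1))\tau^2$.

For the lower bound, fix $R<\sqrt2$, and suppose that along a subsequence there are convex competitors $(q,m)$ with $q=p+\ell^2u$ and $\|u\|\leq R$. Let $\omega_1,\dots,\omega_n\geq0$ be the gaps between the directions of the sides of $q$ modulo $\pi$. As in \cite[Section~4]{gl}, Cauchy's perimeter formula gives $nm\leq\sum2\sin(\omega_j/2)$. Since $\sum\omega_j=\pi$ and $nm\geq L_n-O(n^{-4})$,
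\[
\sum_j\Bigl(2\sin\frac\tau2+(\omega_j-\tau)\cos\frac\tau2-2\sin\frac{\omega_j}2\Bigr)=O(n^{-4}).
\]
Each summand is a nonnegative convex function of $\omega_j$, which vanishes at $\tau$ and has order $\tau^3$ at $(1\pm\varepsilon)\tau$ for fixed small $\varepsilon>0$. Hence $\omega_j=(1+o(1))\tau$ uniformly in $j$.

Let $\alpha_i$ be the component of $u_i$ along the inward normal of the side $p_ip_{i+1}$. From $p$ to $q$, this side turns through $(\alpha_{i+1}-\alpha_i+o(1))\tau$. Every exterior angle of $p$ or $q$ is $O(\tau)$, so it is a sum of boundedly many gaps and is within $o(\tau)$ of $\tau\Z$. Therefore the second differences of $\alpha$ are within $o(1)$ of integers. Any pointwise limit of translates of $\alpha$ is a square summable sequence with integer second differences. Such a sequence vanishes outside a finite set and is integer valued. Hence $\max_i\dist(\alpha_i,\Z)=o(1)$.

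Since $\sum\alpha_i^2\leq R^2<2$, at most one $\alpha_i$ is not $o(1)$. On the other hand, \eqref{eq:linear} reads $x_j=\alpha_{a_j}+\alpha_{b_j}+o(1)$, and $\max x_j\geq8/9-o(1)$ by Proposition~\ref{prop:depths}. So exactly one $\alpha_i$ equals $1+o(1)$. Up to $o(\tau)$, the side before vertex $i$ turns through $\tau$, the side after it turns through $-\tau$, and all other sides keep their directions. The first of these sides acquires a direction that some other side had in $p$, modulo $\pi$. As $q$ has no gap of size $o(\tau)$, that other side must be the second one. Thus $D(i)=1$, and the exterior angle of $q$ at $i$ is $(-1+o(1))\tau$. This contradicts convexity.
\end{proof}

\section{Local Maximisers with Very Small Radius}

Condition (ii) of Definition~\ref{def:criterion} requires at least $n-2$ diameters, by counting dimensions. We now show that no bound like Theorem~\ref{thm:connected} survives when there are exactly $n-2$.

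\subsection{Signed sums of cosines}
The following lemma is proved by Fourier analysis. At moderate frequencies we take finite differences, as in work on random trigonometric polynomials \cite{ks,cn}. At high frequencies we use the classical device of Pisot and Salem, by which the nearest integers to a recurrent sequence inherit its recurrence~\cite{salem}. We choose the angle so that this recurrence forces divisibility by high powers of two.

\begin{lemma}\label{lem:signs}
Fix $\varepsilon\in(0,1/2)$ and put $\eta=\exp(-n^{1/2-\varepsilon})$. For all large $n$, every interval $I\subset[3/n,4/n]$ of length $n^{-6}$ contains a number $t$ with the following property. Let $n/10\leq M\leq n$, let $\varphi\in\R$ be such that $w_k=\cos(kt+\varphi)\geq2/5$ for $1\leq k\leq M$, and let $|T|\leq M/6$. Then there are signs $c_k\in\{-1,1\}$ with
\[
\Bigl|\sum_{k=1}^Mc_kw_k-T\Bigr|\leq\eta .
\]
\end{lemma}

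\begin{proof}
Fix an integer $N>9/\varepsilon$ and put $d=\lceil n^{3/N}\rceil$. Implied constants may depend on $\varepsilon$ and $N$. Finitely supported sequences act by convolution, written as a product. An even sequence $B$ multiplies $(w_k)_{k\in\Z}$ by $\widehat B(t)=\sum B_ke^{\ii kt}$. Let $\nabla=(-1,2,-1)$, whose symbol is $\sigma(t)=2-2\cos t$.

\emph{Choice of $t$.} Let $\beta$ be the $2N$th convolution power of the uniform probability distribution on $\{-d,\dots,d\}$. Then $\|\nabla^N\beta\|_1\leq d^{-2N}\leq n^{-6}$, and $\widehat\beta=1+o(1)$ on $I$. Let $t_0$ be the midpoint of $I$, and define
\[
B_k=\bigl\lfloor\beta_k\big/\bigl(2\sigma(t_0)^3\widehat\beta(t_0)\bigr)\bigr\rfloor .
\]
Since $\sigma(t_0)^{-3}=O(n^6)$, we have $\|\nabla^NB\|_1=O(d)$, and $\widehat B=1/(2\sigma(t_0)^3)+O(d)$ throughout $I$. The derivative of $1/(2\sigma^3)$ on $I$ is negative and of order $n^7$, and $d=o(n)$. Hence $\widehat B-1/(2\sigma^3)$ changes sign on $I$. Let $t$ be a zero. Then
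\[
G=\nabla^N(1-2\nabla^3B)
\]
is an integer sequence that annihilates $w$. It is supported within $O(d)$ of the origin, and $\|G\|_1=O(d)$.

Put $M'=\lfloor M/2\rfloor$. We claim that
\begin{equation}\label{eq:S}
S(\xi):=\sum_{k=1}^{M'}\dist(\xi w_k,\Z)^2\gg\sqrt n\qquad(1/2\leq\xi\leq2/\eta).
\end{equation}

\emph{Moderate frequencies.} Let $1/2\leq\xi\leq n^{2N+1}$. Let $h$ be the largest integer in $[1,M'/(4N+4)]$ with $\xi\sigma(ht)^{N+1}\leq1/2$; the value $h=1$ qualifies. Either $h$ is the largest integer in that range, so that $\sigma(ht)\gg1$, or the inequality fails for $h+1$, where $\sigma((h+1)t)\leq4\sigma(ht)$. In both cases $\xi\sigma(ht)^{N+1}\gg1$.

Applying the analogue of $\nabla$ with step $h$ to $\xi w$, $N+1$ times, gives $\xi\sigma(ht)^{N+1}w_k$. This is at distance $\gg1$ from $\Z$. So for each $k$ in the middle half of $[1,M']$, one of the numbers $\xi w_{k+jh}$ with $|j|\leq N+1$ is at distance $\gg1$ from $\Z$. Hence $S(\xi)\gg n$.

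\emph{High frequencies.} Let $n^{2N+1}\leq\xi\leq2/\eta$, and let $K_k$ be an integer nearest to $\xi w_k$. Suppose that $|K_k-\xi w_k|\leq1/(1+\|G\|_1)$ on an interval $J\subset[1,M']$. At points of $J$ farther than $Cd$ from its ends, for a suitable constant $C$, the integer $GK=G(K-\xi w)$ has absolute value less than one and so vanishes. At these points $K'=\nabla^NK$ satisfies
\[
K'=2\nabla^3BK' .
\]
By induction, $2^j$ divides $K_k'$ when $k\in J$ is farther than $jCd$ from the ends. But $K_k'=\xi\sigma(t)^Nw_k+O(1)$ lies strictly between $0$ and $2/\eta$. Therefore $|J|=O(dn^{1/2-\varepsilon})$. It follows that $\gg n^{1/2+\varepsilon}/d$ indices have $\dist(\xi w_k,\Z)\gg1/d$. So $S(\xi)\gg n^{1/2+\varepsilon}/d^3\gg\sqrt n$, and \eqref{eq:S} is proved.

\emph{Choice of signs.} The weights with $M'<k\leq M$ sum to at least $M/5>|T|$. By changing their signs one at a time, we can arrange that $T'=T-\sum_{k>M'}c_kw_k$ satisfies $|T'|\leq1$. Choose the other signs independently and uniformly, and put $X=\sum_{k\leq M'}c_kw_k$. We use Selberg's minorant (see~\cite{vaaler})
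\[
F(u)=\frac{\sin^2\pi u}{\pi^2u^2(1-u^2)}=\int_{-1}^1W(|s|)\,e^{2\pi\ii su}\,ds,
\qquad W(s)=1-s+\frac{\sin2\pi s}{2\pi}.
\]
Here $W$ decreases from $1$ to $0$ on $[0,1]$, and $F(u)\leq0$ for $|u|\geq1$. Taking expectations,
\[
\mathbb E\,F\Bigl(\frac{X-T'}{\eta}\Bigr)
=\eta\int_0^{2/\eta}W\Bigl(\frac{\eta\xi}{2}\Bigr)\cos(\pi\xi T')\prod_{k=1}^{M'}\cos(\pi\xi w_k)\,d\xi .
\]
The integrand is nonnegative on $[0,1/2]$ and is $\gg1$ on $[0,n^{-1/2}]$. On $[1/2,2/\eta]$ its absolute value is at most $e^{-S(\xi)}$, so by \eqref{eq:S} this range contributes $o(n^{-1/2})$ to the integral. The expectation is therefore positive, and $|X-T'|<\eta$ for some choice of signs.
\end{proof}

\subsection{A family of symmetric chains}
Let $n$ be large and $\nu=\lfloor n/6\rfloor$. For $x,y\in[0,1/4]$, prescribe the depths
\[
\delta_0=\tau^2x,\qquad \delta_\nu=\delta_{n-\nu}=\tau^2y,\qquad \delta_j=0\text{ otherwise},
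\]
with indices modulo $n$. The central angles sum to $\pi$ when
\[
nt+2\gamma(\tau^2x)+4\gamma(\tau^2y)=\pi,
\]
where $\gamma$ depends on $t$. Write $\pi-nt=\tau^3E$. By \eqref{eq:cosine}, $2\gamma(\tau^2x)/\tau^3$ is analytic in $(x,E,\tau)$ near $\tau=0$, where it equals $x(1-x)$. The implicit function theorem gives a solution
\begin{equation}\label{eq:E}
E(x,y)=x(1-x)+2y(1-y)+O(\tau),
\end{equation}
with the same error for the first and second derivatives. The side length $\ell$ increases when $E$ decreases.

Put $z_j=(1-\delta_j)e^{\ii\theta_j}$, where $\theta_0=0$ and $\theta_{k+1}-\theta_k=\phi_k:=\phi(\delta_k,\delta_{k+1})$. These points form a centrally symmetric $2n$-gon in the unit disc with sides $\ell$, and $z_{n-j}=-\overline{z_j}$. It is strictly convex at the vertices on the circle, and at the others by \eqref{eq:turn}.

We use signs with
\begin{equation}\label{eq:code}
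c_{n-1-k}=c_k\quad(0\leq k<n),\qquad c_0=-1,\qquad c_{\nu-1}=1,\qquad c_\nu=-1 .
\end{equation}
Then $s_0=s_\nu=1$ and $s_{n-j}=-s_j$, so $C=\sum_{j=0}^{n-1}s_jz_j$ is real. By Subsection~\ref{sub:chords}, each zero $(x,y)$ of $C$ gives a strictly convex equilateral small $n$-gon $P(x,y)$.

The first and second derivatives of $\phi_k$ in $(x,y)$ are $O(\tau^3)$ for the six indices $k$ next to a prescribed depth, and $O(\tau^4)$ for the others. Hence those of $\cos\theta_j$ have size and total variation in $j$ of order $O(\tau^3)$. The nonzero $s_j$ alternate, so these derivatives of $\sum s_j\cos\theta_j$ are $O(\tau^3)$. Since $\theta_\nu=\pi/6+O(\tau)$, we obtain, uniformly in the signs,
\begin{equation}\label{eq:C}
C_x=-\tau^2+O(\tau^3),\qquad C_y=-\sqrt3\,\tau^2+O(\tau^3),\qquad C_{xx},\,C_{xy},\,C_{yy}=O(\tau^3).
\end{equation}

On the line $x=0$, define
\[
\Gamma(y)=\frac{\cos\theta_\nu}{\gamma'(\tau^2y)}-\frac1\kappa,\qquad
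U(y)=\sum_{k=0}^{\nu-1}c_k\im(z_{k+1}-z_k).
\]
The difference $\Gamma-U$ will turn out to be proportional to the multiplier of chord $0$.

\begin{proposition}\label{prop:tune}
Let $\eta$ be as in Lemma~\ref{lem:signs}. For all large $n$ there are signs satisfying \eqref{eq:code} and a number $y_*=(2-\sqrt3)/4+o(1)$ such that
\[
C(0,y_*)=0,\qquad \Gamma(y_*)-U(y_*)=(1+o(1))\,n^4\eta .
\]
\end{proposition}

\begin{proof}
Since $\gamma'(\tau^2y)=\frac\tau2(1-2y+O(\tau))$, the function $\Gamma$ has a zero $y_1=(2-\sqrt3)/4+O(\tau)$. The derivatives of $\Gamma$ and $U$ are $O(n)$. As $y$ runs over $[y_1,y_1+n^{-3/2}]$, \eqref{eq:E} shows that $t(0,y)$ covers a subinterval of $[3/n,4/n]$ of length greater than $n^{-6}$. Choose $y_2$ in this range so that $t(0,y_2)$ is a number supplied by Lemma~\ref{lem:signs}. Then $\Gamma(y_2)=O(n^{-1/2})$. We choose the signs at $(0,y_2)$ in two blocks.

For $1\leq k\leq\nu-2$, the coefficient of $c_k$ in $U$ is $\ell\cos(kt+t/2)\geq2\ell/5$. The two other terms of $U$ are $O(\ell)$. By Lemma~\ref{lem:signs} we can choose these signs so that $|\Gamma-U-n^4\eta|\leq\eta$.

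For $\nu+1\leq k\leq n/2-1$, the indices $k$ and $n-1-k$ together contribute $-c_k\ell\sin(\theta_k+t/2)$ to $C=\frac12\sum c_k(z_{k+1}-z_k)$. Here $\theta_k$ is an arithmetic progression with difference $t$, and the sines are at least $2/5$. The number $M$ of these indices satisfies $\ell M/6\to\pi/18>0.17$. If $n$ is odd, fix the middle sign arbitrarily. All the other indices contribute at most $1-\cos(\pi/6)+o(1)<0.14$ in absolute value. By Lemma~\ref{lem:signs} we can therefore make $|C(0,y_2)|\leq\eta$, without changing $U$.

By \eqref{eq:C}, $C(0,\cdot)$ has a zero $y_*$ with $|y_*-y_2|\leq n^2\eta$. Passing from $y_2$ to $y_*$ changes $\Gamma-U$ by $O(n^3\eta)$.
\end{proof}

\subsection{The multipliers and the competitor}

\begin{theorem}\label{thm:tiny}
Let $0<\varepsilon<1/2$. For every sufficiently large $n$ there are strictly convex equilateral small $n$-gons $P$ and $Q$ such that $P$ has exactly $n-2$ diameters and satisfies the first order criterion, while
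\[
L(Q)>L(P)\qquad\text{and}\qquad \dist(Q,P)<\exp\bigl(-n^{1/2-\varepsilon}\bigr).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:tune} with $\eta=\exp(-n^{1/2-\varepsilon/2})$, and let $P=P(0,y_*)$, placed as in Lemma~\ref{lem:pivot}. Its diameters are all the chords except $\nu$ and $n-\nu$. The heights $Y_k=\sum_{j=1}^ks_j\im z_j$ of its pivots satisfy $Y_{-1}=Y_0=0$ and $Y_{n-1-k}=Y_k$. Summation by parts gives $Y_{\nu-1}+Y_\nu=U$.

\emph{The multipliers.} Now regard $\delta_0,\dots,\delta_{n-1}$ and $\ell$ as independent variables near their values at $P$. Define $\phi_k$, $\theta_j$ and the complex number $C$ by the same formulas as before, and put $\Theta=\sum_{k=0}^{n-1}\phi_k-\pi$. The central angles of any tuple near $p$ sum to $\pi$, and it satisfies \eqref{eq:closure}. Hence $\Theta$ and $C$ have derivative zero along every equilateral variation of $P$. Put
\[
\Lambda=\mu\,\Theta+\re C,\qquad\text{where}\quad 2\mu=\frac1\kappa+\Gamma(y_*)-U(y_*)>\frac1\kappa
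\]
is a constant. At $P$ we have $\partial\re C/\partial\phi_k=-\sum_{k<j<n}s_j\im z_j=Y_k$. Therefore
\[
\lambda_j:=\frac{\partial\Lambda}{\partial\delta_j}=\sum_{k\in\{j-1,j\}}(\mu+Y_k)\frac{\partial\phi_k}{\partial\delta_j}-s_j\cos\theta_j,
\qquad
\Lambda_\ell=\sum_{k=0}^{n-1}(\mu+Y_k)\frac{\partial\phi_k}{\partial\ell}\geq1,
\]
since $\mu+Y_k>1$ and $\partial\phi_k/\partial\ell\geq1$. By the choice of $\mu$ and symmetry,
\[
\lambda_\nu=\lambda_{n-\nu}=(2\mu+U)\gamma'(\delta_\nu)-\cos\theta_\nu=0,
\qquad
\lambda_0=2\mu\kappa-1=\kappa(\Gamma-U)\in(0,2n^3\eta).
\]
For every other $j$ we have $\delta_j=0$, so the two derivatives $\partial\phi_k/\partial\delta_j$ are at least $\kappa$ by Lemma~\ref{lem:angles}. Lemma~\ref{lem:pivot} then gives
\[
\lambda_j\geq\kappa(2\mu+Y_{j-1}+Y_j)-s_j\cos\theta_j>\ell^2>0 .
\]

Every equilateral variation satisfies
\begin{equation}\label{eq:balance}
\Lambda_\ell\,\dot\ell+\sum_{j\neq\nu,\,n-\nu}\lambda_j\dot\delta_j=0 .
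\end{equation}
Since $-\dot\delta_j$ is the derivative of the length of chord $j$, this is condition (i).

\emph{Rigidity.} Suppose that $\dot\delta_j=0$ on all diameters. Then $\dot\ell=0$ by \eqref{eq:balance}. We have $\partial C/\partial\phi_k=O(1)$ and $\partial\phi_k/\partial\delta_j=O(\tau)$, so
\[
\frac{\partial C}{\partial\delta_\nu}=-e^{\ii\pi/6}+O(\tau),\qquad
\frac{\partial C}{\partial\delta_{n-\nu}}=-e^{-\ii\pi/6}+O(\tau).
\]
These are linearly independent over $\R$, so $\dot C=0$ forces $\dot\delta_\nu=\dot\delta_{n-\nu}=0$. All radii and central angles are stationary, and the chain undergoes an infinitesimal rotation. This proves (ii).

\emph{The competitor.} Return to the family in $(x,y)$. By \eqref{eq:C}, the equation $C=0$ defines a curve $y(x)$ for $0\leq x\leq1/20$, with $y(0)=y_*$, $y'=-1/\sqrt3+O(\tau)$ and $y''=O(\tau)$. Put $f(x)=E(x,y(x))$. By \eqref{eq:E},
\[
f''=-\tfrac{10}{3}+O(\tau)\leq-2 .
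\]
Along the curve, \eqref{eq:balance} gives $d\ell/dx=-\tau^2\lambda_0/\Lambda_\ell$ at $x=0$. Since $E=(\pi-nt)/\tau^3$, it follows that $f'(0)\leq n^2\lambda_0\leq2n^5\eta$. At $x=n^6\eta$ we therefore have
\[
f(x)\leq f(0)+2n^5\eta\,x-x^2<f(0).
\]
So $Q=P(x,y(x))$ has larger perimeter than $P$. The side length and each $z_j$ have changed by $O(\tau^2x)$. After a translation, each vertex has thus moved by $O(n\tau^2x)$. Hence
\[
\dist(Q,P)=O(n^{3/2}\tau^2x)\leq n^6\eta<\exp\bigl(-n^{1/2-\varepsilon}\bigr)
\]
for large $n$.
\end{proof}

\begin{remark}
The proof of Proposition~\ref{prop:tune} works equally well with $-n^4\eta$ in place of $n^4\eta$. Then $\lambda_0<0$ and the perimeter increases along the curve from the start, so $P$ is not a local maximiser. Thus, even for the qualitative part of Theorem~\ref{thm:connected}, connectedness cannot be weakened to having $n-2$ diameters. We do not know whether the exponent $1/2$ in Theorem~\ref{thm:tiny} can be increased.
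\end{remark}

\end{document}
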